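# Scaling Laws for Pruning in Linear Regression: Sparsity, Parameters, and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A large network pruned to $k$ nonzero weights usually outperforms a dense network with $k$ weights. Measurements suggest that sparsity leaves the scaling exponent unchanged and multiplies the effective model size by a slowly growing factor. Neither parameter counting nor classical sparse approximation predicts this factor.

We determine it for linear regression on Gaussian random features. Suppose that the covariance eigenvalues decay as $j^{-a}$ with $a>1$, and that $k$ out of $M$ features are kept. As $M/k\to\infty$, the best pruned model is as accurate as a dense model of width $(2/a+o(1))\,k\log(M/k)$. This holds for every target, and a polynomial-time algorithm attains the constant $2/a$ in one pass over the features. Up to constant factors, the law holds at every sparsity and combines additively with the data term. Magnitude pruning is strictly worse: its optimal effective width is $\Theta(k\log^{1/a}(M/k))$ with refitting and $\Theta((k\log(M/k))^{1/a})$ without.

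## 1 Introduction

Pruning is a standard way to reduce the cost of running a neural network (Han et al., 2015). At an equal number of nonzero weights, large sparse models tend to beat small dense ones (Zhu and Gupta, 2017), and their error varies predictably with size and density (Rosenfeld et al., 2021). For transformers that keep $k$ of $M$ weights and are trained on $N$ data, Frantar et al. (2024) fitted the law

$$
\mathcal R(k,M,N)\approx \mathcal R^*+\frac{g(M/k)}{k^{a_1}}+\frac{c}{N^{a_2}},
\tag{1}
$$

where $g$ is decreasing and the exponents do not depend on the sparsity. The dense case $M=k$ is well understood in power-law linear models (Maloney et al., 2022; Bordelon et al., 2024; Lin et al., 2024; Paquette et al., 2024). To our knowledge, the dependence on $M/k$ has not been derived in any such model.

**A puzzle.** Two familiar arguments disagree with (1). Counting nonzero parameters predicts that the discarded weights are worth nothing. Nonlinear approximation theory suggests that they are worth a great deal, since choosing $k$ terms after seeing the target can improve the *exponent* (DeVore, 1998; Ye et al., 2020). The measurements lie in between. How many parameters is a pruning mask worth? Can the best mask be matched without searching through $\binom Mk$ candidates? Is it enough to keep the largest weights?

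**Our answer.** We resolve these questions for a linear predictor on $M$ Gaussian random features of an infinite-dimensional input with covariance $H$. Let $f(\kappa)$ be the optimal value of population ridge regression with penalty $\kappa$, excluding label noise. A dense model of width $m$ is known to have error about $f(\kappa)$, where $\kappa$ solves the first equation below. We show that an optimally pruned model obeys the second:

$$
\underbrace{\operatorname{tr}\big(H(H+\kappa I)^{-1}\big)\approx m}_{\text{dense}},
\qquad
\underbrace{\tfrac12\log\det(I+H/\kappa)\approx\log\tbinom Mk}_{\text{pruned}}.
\tag{2}
$$

For a spectrum $j^{-a}$, the log-determinant is asymptotically $a$ times the trace. Hence one dense parameter is worth $a/2$ nats of mask entropy, whatever the target. We also find how much of this value magnitude pruning recovers. The table lists the width of an equally accurate dense model.

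| How the $k$ weights are obtained | Effective width |
|---|---|
| Magnitude pruning, no refitting | $\Theta\big((k\log(M/k))^{1/a}\big)$ |
| Random mask, then refitting | $k$ |
| Magnitude pruning, then refitting | $\Theta\big(k\log^{1/a}(M/k)\big)$ |
| Best mask, or our one-pass algorithm | $(2/a+o(1))\,k\log(M/k)$ |

The last row is Theorem 4.1. Theorem 4.2 adds finite data and establishes the form (1) up to constants. The rows for magnitude pruning are Theorem 4.3, and they allow optimally tuned weight decay.

**Empirical evidence.** Our law predicts that each halving of the density adds about the same amount to the effective-size multiplier, and that the multiplier does not depend on the target. Frantar et al. (2024) report multipliers of roughly $1.6$, $2.2$, and $2.6$ at densities $1/2$, $1/4$, and $1/8$, with similar values for vision and language. The agreement is only qualitative. Their fitted $g$ saturates, whereas in our model the multiplier grows without bound.

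**Notation.** Logarithms are natural. We write $\|v\|_A^2=v^\top Av$, and $\mu_j(A)$ is the $j$-th largest eigenvalue of $A$. The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $\Theta$ hide constants that may depend on the constants in the assumptions and on a failure probability $\delta$. They never depend on $k$, $M$, $N$, or the target.

## 2 Related work

**Theory of scaling laws.** We use the sketched linear model studied by Maloney et al. (2022), Bordelon et al. (2024), Lin et al. (2024), and Paquette et al. (2024). These works keep all features. We use the estimate of the sketched spectrum by Lin et al. (2024) to analyze dense models and magnitude pruning. Versions of the dense equation in (2) appear in Dereziński et al. (2020), Bach (2024), and Defilippis et al. (2024), and we include a proof of the version we need. Sous and Winer (2026) study scaling laws caused by sparse features, whereas our sparsity is in the weights.

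**Theory of pruning.** Ye et al. (2020) give upper bounds for greedy selection of neurons. Chang et al. (2021) compute the risk of magnitude- and Hessian-based pruning of least-squares solutions in a proportional limit. Kumar et al. (2024) prove a law of robustness in which the information carried by the mask is added to the parameter count. We give matching bounds over all masks, and therefore an exact conversion rate between the two. Rotational invariance has long been used to prove limitations of learning algorithms (Ng, 2004), and we use it for magnitude pruning.

**Sparse approximation and source coding.** The closest mathematical results concern isotropic problems in finite dimension. Fletcher et al. (2006) and Akçakaya and Tarokh (2008) give distortion bounds for sparse representations, and Nakanishi-Ohno et al. (2016) study random dictionaries by the replica method. Venkataramanan et al. (2014) attain the Gaussian rate-distortion function by selecting columns one after another. Our algorithm shares their sequential structure. Its new ingredient is a changing norm, which accommodates an arbitrary covariance. The case $k=1$ is closely related to random quantization of Gaussian measures (Dereich et al., 2003). Exponential tilting, which appears in one of our steps, is standard for random codebooks (Dembo and Kontoyiannis, 2002).

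## 3 Setup

Let $x\sim\mathcal N(0,H)$ in $\ell^2$, where $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ has finite trace and $\lambda_1\ge\lambda_2\ge\dots>0$. The label is $y=\langle x,w^*\rangle+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. We call $\theta=H^{1/2}w^*$ the *target* and assume $0<\|\theta\|<\infty$.

The model has features $\langle s_i,x\rangle$, $i=1,\dots,M$, where all entries of the $s_i$ are independent standard Gaussians. Its prediction is $\sum_iv_i\langle s_i,x\rangle$. Put $h_i=H^{1/2}s_i\sim\mathcal N(0,H)$ and $\Phi=(h_1,\dots,h_M)$. The mean squared error is

$$
\mathcal R(v)=\sigma^2+\|\theta-\Phi v\|^2 .
$$

**Definition 1 (Pruned and dense errors).** For $1\le k\le M$, let

$$
\mathsf{Approx}(k,M)=\min_{\|v\|_0\le k}\|\theta-\Phi v\|^2,
\qquad
\mathsf{Dense}(m)=\mathsf{Approx}(m,m).
$$

We measure the entropy of a mask by

$$
B=k\Lambda,\qquad \Lambda=\log(eM/k).
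$$

Thus $\binom Mk\le e^B$ and $k\le B\le M$.

**Spectral quantities.** For $\kappa>0$, define

$$
f(\kappa)=\sum_j\frac{\kappa\,\theta_j^2}{\lambda_j+\kappa}
=\min_w\big\{\|\theta-H^{1/2}w\|^2+\kappa\|w\|^2\big\},
$$

$$
\mathcal D(\kappa)=\sum_j\frac{\lambda_j}{\lambda_j+\kappa},\qquad
\mathcal G(\kappa)=\sum_j\log\Big(1+\frac{\lambda_j}\kappa\Big),\qquad
\mathcal G_k(\kappa)=\sum_{j>k}\log\Big(1+\frac{\lambda_j}\kappa\Big).
$$

The function $f$ is increasing and $f(\kappa)/\kappa$ is decreasing. Changing $\kappa$ by a constant factor therefore changes $f$ by at most that factor.

## 4 Scaling laws

We begin with the error of the best mask. This requires no assumption on the target.

**Assumption 1 (Power-law spectrum).** For some $a>1$, we have $\lambda_j\asymp j^{-a}$.

**Theorem 4.1 (Scaling law for pruning).** Let Assumption 1 hold, and fix any target $\theta$.

1. For all $1\le k\le M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
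$$
\mathsf{Approx}(k,M)\asymp f(B^{-a}).
$$
In particular, if $\theta_j^2\asymp j^{-b}$ with $1<b<a+1$, then $\mathsf{Approx}(k,M)\asymp\big(k\log(eM/k)\big)^{1-b}$.

2. Suppose also that $j^a\lambda_j$ converges, and set
$$
k_{\rm eff}=\frac2a\,k\log\frac Mk .
$$
For each $\varepsilon\in(0,1)$, the probability that
$$
\mathsf{Dense}\big(\lceil(1+\varepsilon)k_{\rm eff}\rceil\big)\le\mathsf{Approx}(k,M)\le\mathsf{Dense}\big(\lceil(1-\varepsilon)k_{\rm eff}\rceil\big)
$$
tends to one as $M/k\to\infty$, uniformly in $k\ge1$ and $\theta$.

The one-pass algorithm of Section 5 attains the upper bounds in both parts.

Part 1 shows that pruning from any pool of polynomial size leaves the exponent of $k$ unchanged. Part 2 identifies the leading constant in the gain. It also shows that exhaustive search has no leading-order advantage over one pass.

**Arithmetic and storage.** A pruned model uses fewer multiplications than its dense equivalent by a factor of about $(2/a)\log(M/k)$. However, naming one of the $\binom Mk$ masks takes about $(a/2)k_{\rm eff}$ nats. The mask alone thus occupies a constant number of bits per parameter of the equivalent dense model.

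### 4.1 Scaling law with finite data

A *$k$-sparse learner* receives the vectors $s_i$ and $N$ independent pairs $(x_t,y_t)$. It returns $\hat v$ with $\|\hat v\|_0\le k$.

**Assumption 2 (Source condition).** We have $\sigma^2\asymp1$. The coordinates $\theta_j\sim\mathcal N(0,j^{-b})$ are independent of each other and of the features, where $1<b<a+1$.

**Theorem 4.2 (Joint scaling law).** Let Assumptions 1 and 2 hold. For all $1\le k\le M$, $N\ge1$, and $\delta\in(0,1)$, the one-pass algorithm, run on the sample with suitable parameters, satisfies

$$
\mathcal R(\hat v)=\sigma^2+\Theta\bigg(\frac1{\big(k\log(eM/k)\big)^{b-1}}\bigg)+\Theta\bigg(\frac1{N^{(b-1)/b}}\bigg)
$$

with probability at least $1-\delta$. The lower bound holds with the same probability for every $k$-sparse learner, including one that knows $H$.

Up to constants, this is (1) with $g(M/k)=\log^{1-b}(eM/k)$. Sparsity changes neither exponent, and it does not enter the data term.

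**Allocation of data and parameters.** The two terms balance when $N\asymp B^b$. At a fixed number of nonzero weights, a sparser model can therefore make use of more data, by a factor of order $\log^b(eM/k)$.

### 4.2 Scaling law for magnitude pruning

A common procedure trains a dense model and reads the mask from its weights. We can bound all procedures of this kind together.

**Definition 2 (Weight-only pruning).** Random dense weights $\bar v\ne0$ are *equivariant* if $(\Phi O,O^\top\bar v)$ has the same law as $(\Phi,\bar v)$ for every fixed orthogonal matrix $O$. A *weight-only rule of rank $r$* maps $\bar v$ to a set $T$ of size $k$ and an $r$-dimensional subspace $E$ of vectors supported on $T$. Its error is

$$
\mathsf{Err}=\min_{v\in E}\|\theta-\Phi v\|^2 .
$$

Ridge regression gives equivariant weights. So do gradient descent and SGD from a zero or isotropic initialization, with any schedule of stepsizes, momentum, and weight decay. Magnitude pruning takes $T$ to index the $k$ largest $|\bar v_i|$. The case $r=k$ refits all surviving weights. The case $r=1$ with $E=\operatorname{span}(\bar v_T)$ only rescales them.

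**Theorem 4.3 (Scaling law for weight-only pruning).** Let Assumption 1 hold and fix $\theta$ and $\delta\in(0,1)$. Suppose that $M/k$ exceeds a sufficiently large constant. For $1\le r\le k$, put $J=r(B/r)^{1/a}$. Each of the following holds with probability at least $1-\delta$, with constants independent of $r$.

1. Any given equivariant $\bar v$ and weight-only rule of rank $r$ have $\mathsf{Err}\gtrsim f(J^{-a})$.
2. Let $\bar v$ minimize $\mathcal R(v)+MJ^{-a}\|v\|^2$. Magnitude pruning, with any rule of rank $r$ such that $\bar v_T\in E$, has $\mathsf{Err}\lesssim f(J^{-a})$.

The effective width is thus of order $J$. Without refitting, $J=B^{1/a}$ and the scaling exponent is divided by $a$. With full refitting, $J=k\Lambda^{1/a}$. This restores the exponent, but falls short of the optimal width by the unbounded factor $\Lambda^{1-1/a}$.

## 5 Risk bounds under a general spectrum

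The results of this section do not use Assumption 1. They rest on an exact reduction that almost removes the target from the problem.

**Lemma 5.1 (Eliminating the target).** Fix $\kappa>0$. There are deterministic numbers $\tilde\lambda_j\in[\lambda_{j+1},\lambda_j]$ and independent vectors $z_0,z_1,\ldots\sim\mathcal N(0,I_M)$ such that, almost surely, every $v$ with $\Phi v\ne0$ satisfies

$$
\min_{c\in\mathbb R}\|\theta-c\,\Phi v\|^2\le f(\kappa)
\quad\Longleftrightarrow\quad
\sum_{j\ge1}\tilde\lambda_j\langle z_j,v\rangle^2\le\kappa\langle z_0,v\rangle^2 .
$$

This also holds for singular or finite-dimensional $H$, with the eigenvalues padded by zeros, provided $H\theta\ne0$.

At every sparsity, the probability that $\mathsf{Approx}(k,M)\le f(\kappa)$ therefore lies between two numbers that do not depend on $\theta$. These are obtained by replacing $\tilde\lambda_j$ with $\lambda_j$ and with $\lambda_{j+1}$.

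**The one-pass algorithm.** The input consists of the covariance $H$, the target $\theta$, the features $h_1,\dots,h_M$, and the parameters $k$ and $\kappa$.

1. Choose $1/\kappa=u_0>u_1>\dots>u_k=0$ with $\log\det(I+u_tH)=(1-t/k)\,\mathcal G(\kappa)$. Set $A_t=(I+u_tH)^{-1}$ and $\rho_0=\theta$.
2. Examine the features in order. When $t-1$ have been accepted, accept the next feature $h_i$ if
$$
\min_c\|\rho_{t-1}-c\,h_i\|_{A_t}^2\le\|\rho_{t-1}\|_{A_{t-1}}^2 .
\tag{3}
$$
In that case, let $\hat v_i$ be the minimizing $c$ and set $\rho_t=\rho_{t-1}-\hat v_ih_i$.
3. Stop after $k$ acceptances or when the features run out. All other weights are zero.

The norm $\|\cdot\|_{A_t}$ discounts errors in high-variance directions, because later features can still correct them. The discount shrinks as the budget is spent and vanishes at the last step. By convention, running the algorithm with $k=0$ returns zero.

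**Theorem 5.2 (A general upper bound).** Let $H\ne0$ be any trace-class covariance, in finite or infinite dimension. Put $\ell=\mathcal G(\kappa)/k$ and

$$
p(\ell)=\frac{e^{-\ell/2}}{2\sqrt{1+\ell}} .
$$

For every target, the output of the algorithm satisfies

$$
\mathbb P\big(\|\theta-\Phi\hat v\|^2>f(\kappa)\big)\le\mathbb P\big(\operatorname{Bin}(M,p(\ell))<k\big).
$$

**Theorem 5.3 (A general lower bound).** If $\ell'=\mathcal G_k(\kappa)/k\ge1$, then for every target,

$$
\mathbb P\big(\mathsf{Approx}(k,M)\le f(\kappa)\big)\le\binom Mk\big(\ell'e^{1-\ell'}\big)^{k/2}.
$$

The two bounds have their thresholds at $\ell\approx2\Lambda$ and $\ell'\approx2\Lambda$. They match to leading order whenever the first $k$ eigenvalues contribute $o(B)$ to the log-determinant. This is the precise meaning of the pruned equation in (2).

**Running the algorithm on a sample.** Let $X$ have rows $x_1,\dots,x_N$, and let $\mathbf y$ be the label vector. Run the algorithm in $\mathbb R^N$ with covariance $K=XX^\top/N$, target $\mathbf y/\sqrt N$, and features $Xs_i/\sqrt N$. This requires neither $H$ nor $\theta$. After one change to the eigenbasis of $K$, each test (3) costs $O(N)$ operations. The $u_t$ can be found by bisection, since an error of $O(1)$ in their log-determinants only changes $\ell$ by $O(1)$.

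**Theorem 5.4 (An oracle inequality).** There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, and suppose that $M/k$ exceeds a constant depending only on $\varepsilon$. If $\mathcal G(\kappa)\le(2-\varepsilon)B$ and $N\ge CB/\varepsilon^2$, then with probability at least $1-6e^{-\varepsilon B/4}$,

$$
\mathcal R(\hat v)-\sigma^2\le(1+\varepsilon)f(\kappa)+\frac{C\sigma^2B}{\varepsilon N}.
$$

With noiseless labels, a large constant multiple of $k\log(eM/k)$ samples therefore suffices to approach the constant in Theorem 4.1.

## 6 Conclusion

For Gaussian random features with a power-law spectrum, pruning multiplies the effective width by $(2/a+o(1))\log(M/k)$. The multiplier is the same for all targets and is attainable in one pass. Rules that see only the dense weights obtain at most its $a$-th root, up to constants.

Several questions remain. At a fixed ratio $M/k$, we determine the error only up to constant factors. Theorem 4.3 does not cover iterative pruning or scores that use the feature covariance, and it would be useful to know which of these reach the optimum. Finally, our features are linear and frozen. Power-law spectra persist under polynomial activations (Paquette et al., 2026), but the value of a mask also depends on the tails of the features.

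# Appendix

## A Preliminaries

We use four published facts.

**(F1)** (Lin et al., 2024, Lemma 6.2.) Suppose $\lambda_j\asymp j^{-a}$ with $a>1$, and let $z_1,z_2,\ldots\sim\mathcal N(0,I_m)$ be independent. With probability $1-e^{-\Omega(m)}$, we have $\mu_j(\sum_i\lambda_iz_iz_i^\top)\asymp mj^{-a}$ for all $j\le m$.

**(F2)** (Davidson and Szarek, 2001.) For $n\ge r$, all singular values of an $n\times r$ standard Gaussian matrix are within $\sqrt r+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

**(F3)** (Koltchinskii and Lounici, 2017.) The sample covariance of $M$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/M}+\operatorname{tr}\Sigma/M$.

**(F4)** (Birnbaum, 1942.) If $z\sim\mathcal N(0,1)$ has density $\varphi$, then $\mathbb P(z\ge s)\ge2\varphi(s)/(s+\sqrt{s^2+4})$ for $s\ge0$. Since $s+\sqrt{s^2+4}\le2\sqrt{s^2+2}$, this gives $\mathbb P(z^2\ge t)\ge p(t)$ for all $t\ge0$.

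When a proof intersects a fixed number of events, we assign each a corresponding fraction of $\delta$.

**Lemma A.1 (Enough acceptances).** For each $\varepsilon\in(0,1]$ there is $L(\varepsilon)$ such that, if $M/k\ge L(\varepsilon)$ and $\ell\le(2-\varepsilon)\Lambda$, then

$$
\mathbb P\big(\operatorname{Bin}(M,p(\ell))<k\big)\le e^{-B/4}.
$$

Moreover, if $M/k\ge L(1)$ and $z\sim\mathcal N(0,I_M)$, then with probability at least $1-3e^{-B/4}$,

$$
B\le\max_{|T|=k}\|z_T\|^2\le16B .
\tag{4}
$$

*Proof.* Since $M=ke^{\Lambda-1}$, the mean of the binomial is at least

$$
\frac{k\,e^{\varepsilon\Lambda/2}}{2e\sqrt{1+2\Lambda}}\ge2B\ge2k
$$

for large $\Lambda$. The first claim follows from the Chernoff bound. By (F4), the case $\ell=\Lambda$ shows that at least $k$ coordinates satisfy $z_i^2\ge\Lambda$, which gives the lower bound in (4). For the upper bound, apply (F2) with $r=1$ and $t=2\sqrt B$ to each of the at most $e^B$ sets $T$. ∎

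**Lemma A.2 (Power-law sums).** Under Assumption 1, for $J\ge1$,

$$
\mathcal D(J^{-a})\asymp\mathcal G(J^{-a})\asymp J,
\qquad
\mathcal G(J^{-a})-\mathcal G_k(J^{-a})\lesssim k\log(2+J/k).
$$

The bound $\mathcal G(J^{-a})\lesssim J$ holds for all $J>0$. If $j^a\lambda_j$ converges, then $\mathcal G(\kappa)/\mathcal D(\kappa)\to a$ as $\kappa\to0$.

*Proof.* The bounds on $\mathcal D$ and $\mathcal G$ follow by comparing sums with integrals. The first $k$ terms of $\mathcal G$ sum to at most a constant times

$$
\sum_{j\le k}\log(2+J/j)\le k\log(2+J/k)+\sum_{j\le k}\log(k/j)\lesssim k\log(2+J/k).
$$

If $j^a\lambda_j\to c$, dominated convergence gives

$$
\frac{\mathcal D(J^{-a})}J\to\int_0^\infty\frac{c\,dt}{c+t^a},
\qquad
\frac{\mathcal G(J^{-a})}J\to\int_0^\infty\log(1+ct^{-a})\,dt .
$$

Integration by parts shows that the second integral is $a$ times the first. ∎

**Lemma A.3 (Choosing a subproblem).** Fix an integer $L_0\ge2$, and let $L_0\le B^*\le B$. There are $1\le k'\le k$ and $M'\le M$ with $M'/k'\ge L_0$ such that $B'=k'\log(eM'/k')$ satisfies $B^*/(2L_0)\le B'\le B^*$.

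*Proof.* Start from $M'=M$ and $k'=\min\{k,\lfloor M/L_0\rfloor\}$. Since $L_0\le B\le M$, this pair has $B'\ge B/(2L_0)$. Decrease $M'$ in unit steps until $M'=L_0k'$. Then decrease $k'$ in unit steps, keeping $M'=L_0k'$. Each step reduces $B'$ by at most a factor of two, and the last pair has $B'=\log(eL_0)\le L_0$. Take the first pair with $B'\le B^*$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Put $\beta=H^{1/2}\theta$ and

$$
\Delta=\|\theta\|^2-f(\kappa)=\beta^\top(H+\kappa I)^{-1}\beta>0,
\qquad
\tilde H=H-\beta\beta^\top/\Delta .
$$

For $h\ne0$ we have $\min_c\|\theta-ch\|^2=\|\theta\|^2-\langle\theta,h\rangle^2/\|h\|^2$. This is at most $f(\kappa)$ exactly when

$$
\|h\|^2-\langle\theta,h\rangle^2/\Delta\le0 .
$$

For $h=\Phi v$, the left side equals $s^\top\tilde Hs$, where $s=\sum_iv_is_i$.

The definition of $\Delta$ gives $(\tilde H+\kappa I)(H+\kappa I)^{-1}\beta=0$. Thus $-\kappa$ is an eigenvalue of $\tilde H$. By interlacing for a negative rank-one perturbation, it is the only negative eigenvalue, and the remaining ones satisfy $\lambda_{j+1}\le\tilde\lambda_j\le\lambda_j$.

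Let $e_0,e_1,\ldots$ be corresponding orthonormal eigenvectors, and set $z_j=(\langle e_j,s_i\rangle)_{i\le M}$. These are independent standard Gaussian vectors, and

$$
s^\top\tilde Hs=\sum_{j\ge1}\tilde\lambda_j\langle z_j,v\rangle^2-\kappa\langle z_0,v\rangle^2 .
$$

In infinite dimension, each form $s_i^\top As_{i'}$ with $A$ trace class is an $L^2$ limit of finite-rank forms. It is linear in $A$ and independent of the basis. The identity therefore holds almost surely for each of the $M^2$ coefficients, and hence for all $v$. ∎

### B.2 Proof of Theorem 5.2

**One feature.** Let $h\sim\mathcal N(0,\Sigma)$ with $\log\det(I+\Sigma)=\ell$. We claim that every fixed $\rho$ satisfies

$$
\mathbb P\Big(\min_c\|\rho-ch\|^2\le\rho^\top(I+\Sigma)^{-1}\rho\Big)\ge p(\ell).
\tag{5}
$$

If $\Sigma\rho=0$, take $c=0$. Otherwise, let $\alpha_j$ be the eigenvalues of $\Sigma$, and apply Lemma 5.1 with $M=1$ and $\kappa=1$. With $W=\sum_{j\ge1}\alpha_jz_j^2$, the probability in (5) is at least

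$$
\mathbb P(z_0^2\ge W)\ge\tfrac12\,\mathbb E\big[e^{-W/2}(1+W)^{-1/2}\big],
$$

by (F4). We have $\mathbb Ee^{-W/2}=e^{-\ell/2}$. Under the measure with density $e^{(\ell-W)/2}$, the variable $z_j$ is centered Gaussian with variance $1/(1+\alpha_j)$. The mean of $W$ under this measure is $\sum_j\alpha_j/(1+\alpha_j)\le\ell$. Jensen's inequality now gives (5).

**The full pass.** Condition on the features already examined, and suppose that $t-1<k$ of them were accepted. The next feature $h_i$ is independent of them. Define

$$
\Sigma=(u_{t-1}-u_t)HA_t,\qquad
h=\sqrt{u_{t-1}-u_t}\,A_t^{1/2}h_i,\qquad
\rho=A_t^{1/2}\rho_{t-1}.
$$

Then $h\sim\mathcal N(0,\Sigma)$ and $I+\Sigma=A_tA_{t-1}^{-1}$. Consequently,

$$
\log\det(I+\Sigma)=\ell,
\qquad
\rho^\top(I+\Sigma)^{-1}\rho=\|\rho_{t-1}\|_{A_{t-1}}^2 .
$$

The event in (5) is therefore the acceptance event (3). Each examined feature is accepted with conditional probability at least $p(\ell)$. So the probability of fewer than $k$ acceptances is at most $\mathbb P(\operatorname{Bin}(M,p(\ell))<k)$.

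After $k$ acceptances, chaining (3) gives

$$
\|\theta-\Phi\hat v\|^2=\|\rho_k\|_{A_k}^2\le\|\rho_0\|_{A_0}^2=f(\kappa).\qquad∎
$$

### B.3 Proof of Theorem 5.3

By a union bound over supports, it suffices to treat $M=k$. Almost surely $\Phi$ is injective, and $v=0$ has error $\|\theta\|^2>f(\kappa)$. Lemma 5.1 thus gives

$$
\mathsf{Dense}(k)\le f(\kappa)
\quad\Longleftrightarrow\quad
z_0^\top\tilde G^{-1}z_0\ge1/\kappa,
\qquad
\tilde G=\sum_{j\ge1}\tilde\lambda_jz_jz_j^\top .
\tag{6}
$$

We have $\tilde G\succeq G':=\sum_{j\ge1}\lambda_{j+1}z_jz_j^\top$. The matrix $G'$ is rotationally invariant in law and independent of $z_0$. Hence $z_0^\top G'^{-1}z_0$ has the law of $\chi_k^2/Y$, where $Y=1/(G'^{-1})_{11}$ is independent of $\chi_k^2$.

Now $G'$ is the Gram matrix of $k$ independent Gaussian vectors with covariance $H'=\operatorname{diag}(\lambda_2,\lambda_3,\dots)$. The variable $Y$ is the squared distance from the first vector to the span of the others. Conditional on those others, it is a weighted sum of squared standard Gaussians. The weights are the eigenvalues of $H'$ compressed to a subspace of codimension $k-1$. By interlacing, the $j$-th weight is at least $\lambda_{j+k}$.

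For $0\le t<1$, it follows that

$$
\mathbb P(\chi_k^2\ge Y/\kappa)
\le\mathbb Ee^{t(\chi_k^2-Y/\kappa)/2}
\le(1-t)^{-k/2}\prod_{j>k}\Big(1+\frac{t\lambda_j}\kappa\Big)^{-1/2}
\le(1-t)^{-k/2}e^{-tk\ell'/2}.
$$

The last step uses $1+tx\ge(1+x)^t$. Taking $t=1-1/\ell'$ gives $(\ell'e^{1-\ell'})^{k/2}$. ∎

### B.4 Proof of Theorem 5.4

Write $X=\sqrt N\,UH^{1/2}$, where the columns $U_j$ are independent $\mathcal N(0,I_N/N)$ vectors. The algorithm receives the covariance $K=UHU^\top$, the features $Uh_i$, and the target $U\theta+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I_N/N)$. Conditional on the sample, the features are independent $\mathcal N(0,K)$ vectors.

**Empirical error.** Hadamard's inequality, applied to finite truncations of $I+H^{1/2}U^\top UH^{1/2}/\kappa$, gives

$$
\det(I+K/\kappa)\le\prod_j\big(1+\lambda_j\|U_j\|^2/\kappa\big).
$$

The product has mean $e^{\mathcal G(\kappa)}$. By Markov's inequality, $\log\det(I+K/\kappa)\le(2-\varepsilon/2)B$ except with probability $e^{-\varepsilon B/2}$. Theorem 5.2 and Lemma A.1 then show, except with a further probability $e^{-B/4}$, that

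$$
\|U(\theta-\Phi\hat v)+\zeta\|^2\le\min_w\big\{\|U(\theta-H^{1/2}w)+\zeta\|^2+\kappa\|w\|^2\big\}.
$$

Let $w_0$ attain the minimum defining $f(\kappa)$. Put $e=\theta-\Phi\hat v$ and $e_0=\theta-H^{1/2}w_0$. Substituting $w_0$ and expanding gives

$$
\|Ue\|^2\le\|Ue_0\|^2+\kappa\|w_0\|^2+2\langle\zeta,Ue_0\rangle-2\langle\zeta,Ue\rangle .
\tag{7}
$$

**Population error.** Both $e$ and $e_0$ lie in one of the spaces

$$
V_T=\operatorname{span}\{\theta,e_0,h_i:i\in T\},\qquad|T|=k .
$$

There are at most $e^B$ such spaces. They have dimension at most $k+2$ and are independent of $(U,\zeta)$. Set $\eta=\varepsilon/8$ and $\nu=25\sigma^2B/N$. By (F2) with $t=2\sqrt B$, the following hold for all $T$, except with probability $4e^{-B}$:

- $(1-\eta)\|g\|^2\le\|Ug\|^2\le(1+\eta)\|g\|^2$ for all $g\in V_T$;
- the projection of $\zeta$ onto $UV_T$ has squared norm at most $\nu$.

The second property implies $2|\langle\zeta,Ug\rangle|\le\eta\|Ug\|^2+\nu/\eta$ on $V_T$. Using both properties in (7), we obtain

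$$
(1-\eta)^2\|e\|^2\le(1+\eta)^2f(\kappa)+2\nu/\eta .
$$

Since $(1+\eta)^2/(1-\eta)^2\le1+\varepsilon$, the theorem follows. ∎

## C Proofs of Theorems 4.1 and 4.2

### C.1 The dense model

**Lemma C.1.** Let Assumption 1 hold and fix $\eta\in(0,1)$. As $m\to\infty$, the probability that $\mathsf{Dense}(m)\le f(\kappa)$ tends to one if $\mathcal D(\kappa)\le(1-\eta)m$, and to zero if $\mathcal D(\kappa)\ge(1+\eta)m$. Both limits are uniform in $\theta$ and in such $\kappa$.

*Proof.* Let $G=\sum_{j\ge1}\lambda_jz_jz_j^\top$ and $q_0=z_0^\top G^{-1}z_0$, with $z_j\sim\mathcal N(0,I_m)$. By (6), the probability in question lies between $\mathbb P(q_0\ge1/\kappa)$ and the same quantity for the spectrum $(\lambda_{j+1})$. The shifted spectrum also satisfies Assumption 1, and shifting changes $\mathcal D$ by at most one. It therefore suffices to show that $\mathcal D(1/q_0)/m\to1$ in probability.

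Set $G_0=G$ and $G_j=G-\lambda_jz_jz_j^\top$ for $j\ge1$. Let $q_j=z_j^\top G_j^{-1}z_j$ and $q=\operatorname{tr}G^{-1}$. Apply (F1) to $G$, to the sum of its even-indexed terms, and to the sum of its odd-indexed terms. Every $G_j$ dominates one of the last two sums. Hence, on an event $\mathcal A$ of probability $1-o(1)$,

$$
q\gtrsim m^a,
\qquad
\sup_{j\ge0}\|G_j^{-1}\|\le Cm^{a-1}.
$$

Interlacing gives $0\le\operatorname{tr}G_j^{-1}-q\le\|G_j^{-1}\|$. Conditional on $G_j$, the variable $q_j$ has mean $\operatorname{tr}G_j^{-1}$ and variance at most $2m\|G_j^{-1}\|^2$. Bounding $\mathbf 1_{\mathcal A}$ by the indicator of $\|G_j^{-1}\|\le Cm^{a-1}$ yields

$$
\mathbb E\big[|q_j-q|\,\mathbf 1_{\mathcal A}\big]\lesssim m^{a-1/2}\quad\text{for all }j\ge0 .
\tag{8}
$$

By the Sherman–Morrison formula, $m=\operatorname{tr}(G^{-1}G)=\sum_{j\ge1}\lambda_jq_j/(1+\lambda_jq_j)$. Therefore

$$
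|m-\mathcal D(1/q)|\le\sum_{j\ge1}\min\{\lambda_j,1/q\}\,|q_j-q| .
$$

By (8), the expectation of the right side on $\mathcal A$ is at most a constant times

$$
m^{a-1/2}\sum_j\min\{j^{-a},m^{-a}\}\lesssim\sqrt m .
$$

Thus $\mathcal D(1/q)/m\to1$ in probability. Also $q_0/q\to1$ by (8). The ratio $\mathcal D(1/q_0)/\mathcal D(1/q)$ lies between $1$ and $q_0/q$, which completes the proof. ∎

### C.2 Proof of Theorem 4.1

**Proof of part 1.** For the lower bound, take $\kappa=(CB)^{-a}$ with $C$ large. Lemma A.2 gives $\ell'\ge cC\Lambda$, where $c>0$ does not depend on $C$. Since $\ell'e^{1-\ell'}\le2e^{-\ell'/2}$, Theorem 5.3 gives

$$
\mathbb P\big(\mathsf{Approx}(k,M)\le f(\kappa)\big)\le e^B2^{k/2}e^{-cCB/4}\le\delta
$$

for large enough $C$. Moreover, $f(\kappa)\ge C^{-a}f(B^{-a})$.

For the upper bound, fix an integer $L_0\ge\max\{2,L(1/2)\}$ and a large constant $B_0\ge L_0$. If $B\le B_0$, the zero vector has error

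$$
\|\theta\|^2\le(1+\lambda_1B_0^a)f(B^{-a}).
$$

Otherwise, take $(k',M')$ from Lemma A.3 with $B^*=B$. Set $\kappa=C(B')^{-a}$, with $C$ large enough that $\mathcal G(\kappa)\le B'$. Run the algorithm with budget $k'$ on the first $M'$ features. By Theorem 5.2 and Lemma A.1, its error is at most $f(\kappa)\lesssim f(B^{-a})$, except with probability $e^{-B'/4}\le\delta$.

Finally, for $J\ge1$ and $1<b<a+1$,

$$
\sum_jj^{-b}\frac{J^{-a}}{\lambda_j+J^{-a}}\asymp\sum_jj^{-b}\min\{1,(j/J)^a\}\asymp J^{1-b}.
\tag{9}
$$

This gives the stated special case.

**Proof of part 2.** As $M/k\to\infty$, we have $k_{\rm eff}\to\infty$ and $ak_{\rm eff}=(2+o(1))B$. Choose $\kappa_\pm$ with $\mathcal D(\kappa_\pm)=(1\pm\varepsilon/2)k_{\rm eff}$. By Lemma A.2,

$$
\mathcal G(\kappa_\pm)=(2\pm\varepsilon+o(1))B,
\qquad
\mathcal G(\kappa_+)-\mathcal G_k(\kappa_+)\lesssim k\log(2+\Lambda)=o(B).
$$

Theorem 5.2 and Lemma A.1 show that the algorithm attains error at most $f(\kappa_-)$ with probability $1-o(1)$. At $\kappa_+$, the bound of Theorem 5.3 is at most $\exp(-(\varepsilon/2+o(1))B)$. Together with Lemma C.1, we obtain

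$$
\mathsf{Dense}\big(\lceil(1+\varepsilon)k_{\rm eff}\rceil\big)\le f(\kappa_+)<\mathsf{Approx}(k,M)\le f(\kappa_-)<\mathsf{Dense}\big(\lceil(1-\varepsilon)k_{\rm eff}\rceil\big)
$$

with probability $1-o(1)$. All estimates are uniform in $k$ and $\theta$. ∎

### C.3 Proof of Theorem 4.2

**Upper bound.** Let $B^*=\min\{B,cN^{1/b}\}$, where $c$ is the reciprocal of the constant in Theorem 5.4. If $B^*$ is below a large constant, return zero. Its excess risk is $\|\theta\|^2\lesssim1\lesssim(B^*)^{1-b}$ by Markov's inequality.

Otherwise, take $(k',M')$ from Lemma A.3 with $L_0$ large, and choose $\kappa\asymp(B')^{-a}$ with $\mathcal G(\kappa)\le B'$. Since $B'\le cN$, Theorem 5.4 applies with $\varepsilon=1$. By (9) and Markov's inequality, $f(\kappa)\lesssim(B')^{1-b}$ with the required probability. Hence

$$
\mathcal R(\hat v)-\sigma^2\lesssim(B^*)^{1-b}+B^*/N\lesssim B^{1-b}+N^{(1-b)/b}.
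$$

**Lower bound.** Every $k$-sparse learner has excess risk at least $\mathsf{Approx}(k,M)$. Apply Theorem 4.1 conditionally on $\theta$. For all $n\ge1$, we have $\chi_n^2\ge c_\delta n$ with probability at least $1-\delta$. It follows that, with the required probability,

$$
\mathsf{Approx}(k,M)\gtrsim f(B^{-a})\gtrsim\sum_{B\le j\le2B}\theta_j^2\gtrsim B^{1-b}.
$$

For the data term, let $n=\lceil N^{1/b}\rceil\le N$ and reveal $\theta_j$ for all $j>n$. Let $Z$ consist of the first $n$ columns of $XH^{-1/2}$. The posterior law of $(\theta_j)_{j\le n}$ is Gaussian with covariance

$$
\big(\operatorname{diag}(j^b)_{j\le n}+Z^\top Z/\sigma^2\big)^{-1}.
$$

By (F2), this dominates $(c'/N)I_n$ with the required probability. On that event, Anderson's inequality shows that the squared error of any estimate stochastically dominates $c'\chi_n^2/N$. Thus $\|\theta-\Phi\hat v\|^2\gtrsim N^{(1-b)/b}$ with the required probability. Averaging the two lower bounds finishes the proof. ∎

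## D Proof of Theorem 4.3

Put $\kappa=J^{-a}=r^{1-a}/B$. Each probabilistic estimate below holds with probability as close to one as required, after adjusting constants and the lower bound on $M/k$.

### D.1 Conditioning on the dense weights

By equivariance, we may write $(\Phi,\bar v)=(\Phi_0O,O^\top\bar v_0)$. Here $(\Phi_0,\bar v_0)$ has the original joint law and $O$ is an independent Haar orthogonal matrix. In particular, $\omega=\bar v/\|\bar v\|$ is uniform on the sphere. By (4) and (F1),

$$
\tau:=\max_{|T|=k}\|\omega_T\|^2\asymp\frac BM,\qquad
\tau\le\frac12,\qquad
\mu_j(\Phi_0^\top\Phi_0)\asymp Mj^{-a}\quad(j\le M).
\tag{10}
$$

Conditional on $(\Phi_0,\bar v_0,\bar v)$, the set $T$ and the space $E$ are fixed, and $O$ restricts to a uniformly random isometry from $\bar v^\perp$ onto $\bar v_0^\perp$.

### D.2 A lower bound

We first show that every $v\in E$ satisfies

$$
\|\theta-\Phi v\|^2\gtrsim r^{1-a}\|v\|^2 .
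\tag{11}
$$

Let $\Pi$ project onto the orthogonal complement of $\theta$ and $\Phi_0\bar v_0$. The operator $\Psi=\Pi\Phi_0$ annihilates $\bar v_0$. Put $n=C_1r\le M-2$, where $C_1$ is a large integer. By interlacing and (10),

$$
\mu_n(\Psi^\top\Psi)\ge\mu_{n+2}(\Phi_0^\top\Phi_0)\gtrsim Mn^{-a}.
$$

Let $W\subset\bar v_0^\perp$ be spanned by the top $n$ right singular vectors of $\Psi$, and let $P_W$ project onto it.

Let $P$ project onto $\bar v^\perp$. Every $v\in E$ is supported on $T$, so $\|Pv\|^2\ge(1-\tau)\|v\|^2\ge\|v\|^2/2$. The space $OPE$ is conditionally a uniform $r$-dimensional subspace of $\bar v_0^\perp$. Represent it as the range of an $(M-1)\times r$ standard Gaussian matrix. By (F2), this matrix has norm at most $3\sqrt M$, and its $n$ rows corresponding to $W$ have smallest singular value at least $\sqrt n/2$. Consequently, for all $v\in E$,

$$
\|\theta-\Phi v\|^2\ge\|\Psi OPv\|^2\gtrsim Mn^{-a}\|P_WOPv\|^2\gtrsim n^{1-a}\|v\|^2 .
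$$

This proves (11).

Now let $g=\kappa(H+\kappa I)^{-1}\theta$, which is deterministic. It satisfies

$$
f(\kappa)=\langle g,\theta\rangle=\|g\|^2+\|g\|_H^2/\kappa .
$$

Unconditionally, $\Phi^\top g\sim\mathcal N(0,\|g\|_H^2I_M)$. By (4), every set $T$ of size $k$ therefore has

$$
\|(\Phi^\top g)_T\|^2\le16B\kappa f(\kappa)=16r^{1-a}f(\kappa).
$$

For $v\in E$, we conclude from (11) that

$$
f(\kappa)=\langle g,\theta-\Phi v\rangle+\langle\Phi^\top g,v\rangle
\le\sqrt{f(\kappa)}\,\Big(\|\theta-\Phi v\|+4r^{(1-a)/2}\|v\|\Big)
\lesssim\sqrt{f(\kappa)}\,\|\theta-\Phi v\| .
$$

This proves part 1.

### D.3 An upper bound

For magnitude pruning, $\|\omega_T\|^2=\tau$. The vector $\bar v_T/\tau\in E$ can be written as

$$
\bar v_T/\tau=\bar v+e,\qquad e\perp\bar v,\qquad\|e\|^2\le\|\bar v\|^2/\tau .
$$

The space $E_0=E\cap\bar v^\perp$ has dimension $r-1$. Its elements are supported on $T$, so it is orthogonal to $\bar v_T$, and hence to $e$. We have

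$$
\sqrt{\mathsf{Err}}\le\|\theta-\Phi\bar v\|+\operatorname{dist}(\Phi e,\Phi E_0).
\tag{12}
$$

Take independent standard Gaussian vectors $\gamma_1,\dots,\gamma_r$ in $\bar v_0^\perp$. Conditionally, $OE_0$ can be realized as $\operatorname{span}(\gamma_2,\dots,\gamma_r)$, and $Oe/\|e\|$ as the normalized component of $\gamma_1$ orthogonal to that span. The squared length of this component has law $\chi^2_{M-r}$, so it is $\gtrsim M$. Thus

$$
\operatorname{dist}^2(\Phi e,\Phi E_0)\lesssim\frac{\|e\|^2}M\,Y,
\qquad
Y=\min_{c\in\mathbb R^r:\,c_1=1}\Big\|\sum_ic_i\Phi_0\gamma_i\Big\|^2 .
$$

By a singular value decomposition and (10), the objective defining $Y$ equals $\sum_j\alpha_j\langle\zeta_j,c\rangle^2$. Here $\alpha_j\lesssim Mj^{-a}$, and the $\zeta_j\sim\mathcal N(0,I_r)$ are independent.

Let $\pi$ be the projection of the first coordinate vector onto the orthogonal complement of $\zeta_1,\dots,\zeta_{\lfloor r/2\rfloor}$. This complement is a uniform subspace of dimension at least $r/2$, so $\|\pi\|^2\gtrsim1$. The vector $c=\pi/\|\pi\|^2$ is feasible and cancels the first $\lfloor r/2\rfloor$ terms. It is independent of the other $\zeta_j$. Markov's inequality gives

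$$
Y\lesssim\sum_{j>\lfloor r/2\rfloor}\alpha_j\lesssim Mr^{1-a}.
$$

Substituting into (12) and using $\tau\asymp B/M$, we obtain

$$
\mathsf{Err}\lesssim\|\theta-\Phi\bar v\|^2+M\kappa\|\bar v\|^2=\kappa\,\theta^\top(\hat H+\kappa I)^{-1}\theta,
\qquad
\hat H=\Phi\Phi^\top/M .
$$

The equality holds because $\bar v$ is the ridge minimizer.

Finally, apply (F3) to the vectors $(H+\kappa I)^{-1/2}h_i$. Their covariance has norm at most one and trace $\mathcal D(\kappa)\asymp J\le B$. Since $B/M$ is small, Markov's inequality gives

$$
\big\|(H+\kappa I)^{-1/2}(\hat H-H)(H+\kappa I)^{-1/2}\big\|\le\tfrac12 .
$$

Hence $\hat H+\kappa I\succeq(H+\kappa I)/2$, and $\mathsf{Err}\lesssim f(\kappa)$. This proves part 2. ∎
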